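# A Short Proof of the Guarantee for Streaming Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Yang & Xu (2015) on streaming sparse PCA, a block power method that estimates $k$ principal components supported on $s$ out of $p$ coordinates. The proof handles multiplication, truncation and orthonormalization together, by bounding a single matrix from above and from below. It needs no perturbation theorem, and its only probabilistic ingredient is a Chernoff bound on a net. We recover the theorem as stated, with an explicit constant. The argument also weakens the eigenvalue requirement from $\lambda_k>(k+1)\lambda_{k+1}$ to $\lambda_k>2\sqrt k\,\lambda_{k+1}$, and lowers the order of the block size by a factor of at least $k$.

## 1. Introduction

Principal component analysis (PCA) can be inconsistent when the dimension is comparable to the number of samples (Johnstone & Lu, 2009), and a common remedy is to exploit sparsity of the leading principal components (PCs). Several algorithms do so by adding a truncation step to the power method. For example, Yuan & Zhang (2013) analyzed the truncated power method for one PC, and Kumar et al. (2026) proved global convergence of a restarted variant. Wang et al. (2014) and Liu & Aravkin (2021) studied truncated orthogonal iterations for several PCs.

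For data that arrive in a stream, Mitliagkas et al. (2013) proposed a block power method with $O(pk)$ memory, whose analysis was simplified by Hardt & Price (2014). Yang & Xu (2015) added row truncation and showed that, from a good starting point, the block size need only grow logarithmically in $p$. Kumar & Sarkar (2024) later treated a single sparse PC by thresholding the output of Oja's algorithm.

The only earlier proof we know of the theorem of Yang & Xu (2015) is their own, outlined in their Section 6. It restricts the problem to a union of three supports and introduces an auxiliary QR decomposition. One lemma bounds the error of the auxiliary factor under a rank condition. A second compares it with the actual iterate under a smallness condition, using perturbation theory for the QR decomposition and an analysis of the truncation error. The two nonlinear bounds are then combined into a contraction.

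In this paper, we replace these steps by one inequality. We compare the truncated matrix, *before normalization*, with the component of the population update that lies in the target subspace. That component is row sparse, and truncation returns a nearest row sparse matrix, so the difference between the two is small. The same difference controls the distance of the next iterate from the target, whichever orthonormal basis is chosen.

The ingredients are known. The nearest-point argument is standard in compressed sensing (Blumensath & Davies, 2009; Needell & Tropp, 2009). The closest earlier result is the one-step bound of Liu et al. (2022, Lemma 2) for a projected power method on unit vectors, and our Lemma 1 is a subspace counterpart of it. Measuring an angle by multiplying by an orthogonal complement is the device behind the $\sin\Theta$ theorems (e.g., Wedin, 1972), and Hardt & Price (2014) already avoided QR perturbation bounds for the untruncated method. Using fresh samples to treat the current iterate as fixed follows Mitliagkas et al. (2013) and Kumar et al. (2026). Our Lemma 2 combines a standard net argument (Vershynin, 2010) with a standard estimate for Gaussian quadratic forms (Laurent & Massart, 2000). Our contribution is to show that, with the comparison matrix above, these elementary arguments prove the whole theorem for every $k$.

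**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_{\min}$ for the least singular value, and $\langle \mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^\top\mathbf Y)$. A matrix is *$m$-sparse* if it has at most $m$ non-zero rows. A matrix $\mathbf Q\in\mathbb R^{p\times k}$ is *orthonormal* if $\mathbf Q^\top\mathbf Q=\mathbf I_k$, and then $\mathbf Q_\perp$ completes it to an orthogonal matrix.

## 2. Problem Setup

The samples $\mathbf x_1,\mathbf x_2,\dots\in\mathbb R^p$ are independent with distribution $\mathcal N(0,\mathbf\Sigma)$. The spike model of Yang & Xu (2015) is the case $\mathbf\Sigma=\mathbf A\mathbf A^\top+\sigma^2\mathbf I_p$. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\mathbf\Sigma$, with $\lambda_k>0$, and write its eigendecomposition as

$$\mathbf\Sigma=\mathbf U\mathbf\Lambda\mathbf U^\top+\mathbf U_\perp\mathbf\Lambda_\perp\mathbf U_\perp^\top,\qquad \mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k).$$

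The sparsity assumption is that $\mathbf U\mathbf U^\top$ has at most $s<p$ non-zero diagonal entries. Equivalently, $\mathbf U$ is $s$-sparse.

## 3. Algorithm

The operator $\operatorname{Truncate}(\mathbf Y,\gamma)$ keeps the $\gamma$ rows of $\mathbf Y$ with the largest Euclidean norms and sets the others to zero. Since the squared Frobenius norm is a sum over rows, *the result is a nearest $\gamma$-sparse matrix to $\mathbf Y$ in Frobenius norm*. We use no other property of truncation.

> **Algorithm 1** Streaming sparse PCA (Yang & Xu, 2015, Algorithm 2)
>
> **Input:** Positive integers $T,B,\gamma$ and an orthonormal $\mathbf Q_0\in\mathbb R^{p\times k}$.
>
> **For** $\tau=0,\dots,T-1$:
> 1. Accumulate $\hat{\mathbf\Sigma}_\tau\mathbf Q_\tau$, where $\hat{\mathbf\Sigma}_\tau=\frac1B\sum_{t=B\tau+1}^{B(\tau+1)}\mathbf x_t\mathbf x_t^\top$.
> 2. Compute a QR decomposition $\operatorname{Truncate}(\hat{\mathbf\Sigma}_\tau\mathbf Q_\tau,\gamma)=\mathbf Q_{\tau+1}\mathbf R_{\tau+1}$.
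>
> **Return** $\mathbf Q_T$.

The matrix $\mathbf Q_0$ is fixed before these samples arrive and need not be sparse. Ties in the truncation and any freedom in the QR decomposition are resolved by a fixed rule.

## 4. Performance Guarantees

The error of an orthonormal $\mathbf Q$ is the sine of its largest principal angle with $\mathbf U$:

$$\operatorname{dist}(\mathbf U,\mathbf Q)\triangleq\|\mathbf U_\perp^\top\mathbf Q\|_2=\sqrt{1-\sigma_{\min}(\mathbf U^\top\mathbf Q)^2}=\|\mathbf Q_\perp^\top\mathbf U\|_2.\tag{1}$$

The middle expression comes from $\|\mathbf U^\top\mathbf Q\mathbf v\|_2^2+\|\mathbf U_\perp^\top\mathbf Q\mathbf v\|_2^2=1$ for unit vectors $\mathbf v$. It is symmetric in $\mathbf U$ and $\mathbf Q$, which gives the last equality.

Let $\nu\triangleq\operatorname{dist}(\mathbf U,\mathbf Q_0)$. We assume throughout that the target accuracy satisfies $0<\epsilon<\nu$, as Yang & Xu (2015) do immediately before their theorem.

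### 4.1. Streaming Sparse PCA

The theorem to be proved is the following.

**Theorem 1** (Yang & Xu, 2015, Theorem 1). *Let $\eta>0$ and $\gamma\ge s$, and put*

$$\mu\triangleq\frac{(k+1)\lambda_{k+1}+2\eta\lambda_k}{\lambda_k},\qquad f\triangleq\max\Big\{\frac{(2+\sqrt2)\mu}{\sqrt k},\frac\eta k\Big\}.$$

*Suppose that*

$$\nu<\frac{1-\mu^2}{\sqrt{1-\mu^2}+(\mu+1)f}\tag{2}$$

*and*

$$T\ge\frac{\log(\epsilon/\nu)}{\log\big[\mu/(\sqrt{1-\nu^2}-f\nu)\big]},\qquad B\ge\frac{ck^2\lambda_1^2[(s+2\gamma)\log p+\log T]}{\epsilon^2\eta^2\lambda_k^2},\tag{3}$$

*where $c$ is a universal constant. Then $\operatorname{dist}(\mathbf U,\mathbf Q_T)\le\epsilon$ with probability at least $1-s^{-10}$.*

We obtain it, with $c=288$, from a stronger statement in which $f$ does not appear.

**Theorem 2.** *Let $\eta>0$, $\gamma\ge s$, $0<\delta\le1$ and $\nu<1$. Suppose that*

$$\rho\triangleq\frac{2\sqrt k\,\lambda_{k+1}+2\eta\lambda_k}{\lambda_k\sqrt{1-\nu^2}}<1,\qquad B\ge\frac{32\lambda_1^2\,[(s+\gamma)\log(5^kp)+\log(T/\delta)]}{\epsilon^2\eta^2\lambda_k^2}.\tag{4}$$

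*Then $\operatorname{dist}(\mathbf U,\mathbf Q_T)\le\max\{\rho^T\nu,\epsilon\}$ with probability at least $1-\delta$.*

**Remark 1.** An admissible $\eta$ exists whenever $\lambda_k\sqrt{1-\nu^2}>2\sqrt k\,\lambda_{k+1}$. For $\delta=s^{-10}$, the factor $k^2(\gamma\log p+\log T)$ in the block size of Theorem 1 becomes $\gamma(k+\log p)+\log T$, up to constants.

### 4.2. Streaming Sparse ECA

For i.i.d. samples from a continuous elliptical distribution, the elliptical component analysis (ECA) variant of Yang & Xu (2015) runs Algorithm 1 on the unit vectors $\mathbf y_t=(\mathbf x_{2t-1}-\mathbf x_{2t})/\|\mathbf x_{2t-1}-\mathbf x_{2t}\|_2$. The same proof covers it.

**Theorem 3.** *Let Algorithm 1 be run on i.i.d. unit vectors $\mathbf y_t$, with $\mathbf K=\mathbb E[\mathbf y_t\mathbf y_t^\top]$ taking the role of $\mathbf\Sigma$ in Section 2. Then Theorem 2 holds with $32\lambda_1^2$ replaced by $8$, and Theorem 1 holds with $c\lambda_1^2$ replaced by $72$.*

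This implies their Theorem 4, in which the corresponding factor is $c(1+\lambda_1(\mathbf K))^2$.

## 5. Proofs

Let $m\triangleq s+\gamma$. We measure the sampling error $\mathbf E\in\mathbb R^{p\times k}$ by

$$\|\mathbf E\|_{(m)}\triangleq\max\{\langle\mathbf W,\mathbf E\rangle:\ \mathbf W\text{ is }m\text{-sparse},\ \|\mathbf W\|_F=1\}.$$

The first lemma describes a complete iteration.

**Lemma 1.** *Let $\gamma\ge s$, and suppose that $\operatorname{Truncate}(\mathbf\Sigma\mathbf Q+\mathbf E,\gamma)=\mathbf P\mathbf R$, where $\mathbf Q$ and $\mathbf P$ are orthonormal. Put $\theta=\operatorname{dist}(\mathbf U,\mathbf Q)$. Then*

$$\lambda_k\sqrt{1-\theta^2}\,\operatorname{dist}(\mathbf U,\mathbf P)\le2\sqrt k\,\lambda_{k+1}\theta+2\|\mathbf E\|_{(m)}.$$

*Proof.* Write $\mathbf\Sigma\mathbf Q=\mathbf M+\mathbf N$, where

$$\mathbf M=\mathbf U\mathbf\Lambda\mathbf U^\top\mathbf Q,\qquad\mathbf N=\mathbf U_\perp\mathbf\Lambda_\perp\mathbf U_\perp^\top\mathbf Q,$$

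and let $\mathbf D=\mathbf P\mathbf R-\mathbf M$. We show that $\|\mathbf D\|_F$ lies between the two sides of the claim.

The matrix $\mathbf M$ is $s$-sparse because $\mathbf U$ is. Since $\mathbf P\mathbf R$ is a nearest $\gamma$-sparse matrix to $\mathbf M+\mathbf N+\mathbf E$, we have $\|\mathbf N+\mathbf E-\mathbf D\|_F^2\le\|\mathbf N+\mathbf E\|_F^2$. Expanding the square and using that $\mathbf D$ is $m$-sparse,

$$\|\mathbf D\|_F^2\le2\langle\mathbf D,\mathbf N+\mathbf E\rangle\le2\|\mathbf D\|_F\big(\|\mathbf N\|_F+\|\mathbf E\|_{(m)}\big).$$

As $\|\mathbf N\|_F\le\sqrt k\,\|\mathbf N\|_2\le\sqrt k\,\lambda_{k+1}\theta$, this gives the upper bound.

For the lower bound, $\mathbf P_\perp^\top\mathbf P=0$ gives

$$\|\mathbf D\|_F\ge\|\mathbf P_\perp^\top\mathbf D\|_2=\|(\mathbf P_\perp^\top\mathbf U)\,\mathbf\Lambda\,(\mathbf U^\top\mathbf Q)\|_2\ge\operatorname{dist}(\mathbf U,\mathbf P)\,\lambda_k\sqrt{1-\theta^2}.$$

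The last step uses (1) and the inequality $\|\mathbf X\mathbf C\|_2\ge\|\mathbf X\|_2\,\sigma_{\min}(\mathbf C)$ for square $\mathbf C$. ∎

The second lemma bounds the sampling error.

**Lemma 2.** *For a fixed orthonormal $\mathbf Q$ and $0<r\le\lambda_1$,*

$$\Pr\big[\|(\hat{\mathbf\Sigma}_\tau-\mathbf\Sigma)\mathbf Q\|_{(m)}>r\big]\le(5^kp)^m\,e^{-Br^2/(32\lambda_1^2)}.$$

*Proof.* Put $\mathbf E=(\hat{\mathbf\Sigma}_\tau-\mathbf\Sigma)\mathbf Q$ and fix $\mathbf W$ with $\|\mathbf W\|_F=1$. Then $\langle\mathbf W,\mathbf E\rangle$ is the average of $B$ independent copies of the centered quadratic form $Z=\mathbf x^\top\mathbf Q\mathbf W^\top\mathbf x-\mathbb E[\mathbf x^\top\mathbf Q\mathbf W^\top\mathbf x]$, where $\mathbf x\sim\mathcal N(0,\mathbf\Sigma)$.

Let $h_i$ be the eigenvalues of the symmetric part of $\mathbf\Sigma^{1/2}\mathbf Q\mathbf W^\top\mathbf\Sigma^{1/2}$. Then $\sum_ih_i^2\le\lambda_1^2\|\mathbf Q\mathbf W^\top\|_F^2=\lambda_1^2$, and $Z$ is distributed as $\sum_ih_i(g_i^2-1)$ with independent standard normal $g_i$. Since $-u-\frac12\log(1-2u)\le2u^2$ for $|u|\le\frac14$,

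$$\mathbb E\,e^{aZ}=\prod_i\frac{e^{-ah_i}}{\sqrt{1-2ah_i}}\le e^{2a^2\lambda_1^2}\qquad\text{for }0\le a\le\frac1{4\lambda_1}.$$

Markov's inequality with $a=r/(8\lambda_1^2)$ yields

$$\Pr[\langle\mathbf W,\mathbf E\rangle>r/2]\le e^{B(2a^2\lambda_1^2-ar/2)}=e^{-Br^2/(32\lambda_1^2)}.\tag{5}$$

The $m$-sparse matrices of unit Frobenius norm form a union of at most $p^m$ unit spheres, each in a subspace of dimension at most $mk$. On each sphere take a maximal $\frac12$-separated set. It has at most $5^{mk}$ points, since the open balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac54$. If $L$ is the maximum of $\langle\cdot,\mathbf E\rangle$ on that sphere, some chosen point is within $\frac12$ of a maximizer and so has value at least $L-L/2$. Hence $\|\mathbf E\|_{(m)}>r$ forces $\langle\mathbf W,\mathbf E\rangle>r/2$ for one of at most $(5^kp)^m$ fixed matrices. A union bound over (5) finishes the proof. ∎

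**Proof of Theorem 2.** Let $r=\epsilon\eta\lambda_k$. Since $\rho<1$ forces $\eta<\frac12$, we have $r\le\lambda_1$. The iterate $\mathbf Q_\tau$ depends only on earlier blocks, so Lemma 2 applies conditionally on it. By (4) and a union bound, with probability at least $1-\delta$,

$$\|(\hat{\mathbf\Sigma}_\tau-\mathbf\Sigma)\mathbf Q_\tau\|_{(m)}\le\epsilon\eta\lambda_k\qquad\text{for all }\tau<T.$$

On this event we show by induction that $\operatorname{dist}(\mathbf U,\mathbf Q_\tau)\le b_\tau\triangleq\max\{\rho^\tau\nu,\epsilon\}$. This holds for $\tau=0$. If it holds for $\tau$, then Lemma 1 and $\epsilon\le b_\tau\le\nu$ give

$$\operatorname{dist}(\mathbf U,\mathbf Q_{\tau+1})\le\frac{2\sqrt k\,\lambda_{k+1}b_\tau+2\eta\lambda_k\epsilon}{\lambda_k\sqrt{1-\nu^2}}\le\rho\,b_\tau\le b_{\tau+1}.\qquad∎$$

**Proof of Theorem 1.** It remains to compare the hypotheses. Condition (2) requires $\mu<1$ and implies $\nu<\sqrt{1-\mu^2}$, that is, $\mu<\sqrt{1-\nu^2}$. Therefore

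$$1-\sqrt{1-\nu^2}=\frac{\nu^2}{1+\sqrt{1-\nu^2}}\le\frac{\nu\sqrt{1-\mu^2}}{1+\mu}<1-\mu-f\nu,$$

where the last inequality is (2) rearranged. Thus $\sqrt{1-\nu^2}-f\nu>\mu$. Since $2\sqrt k\le k+1$,

$$\rho\le\frac{\mu}{\sqrt{1-\nu^2}-f\nu}<1,$$

and the condition on $T$ in (3) gives $\rho^T\nu\le\epsilon$.

Now take $\delta=s^{-10}$. As $p\ge2$, $m\ge2$ and $s<p$, we have $\log(5^kp)\le4k\log p$ and $10\log s\le5m\log p$. Hence

$$m\log(5^kp)+\log(T/\delta)\le9k\,(m\log p+\log T).$$

So the condition on $B$ in (3), with $c=32\cdot9=288$, implies the one in (4), and Theorem 2 applies. ∎

**Proof of Theorem 3.** Gaussianity was used only to obtain (5). Hoeffding's inequality (Hoeffding, 1963) states that an average of $B$ independent variables in $[-1,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-Bu^2/2}$. Since $|\mathbf y_t^\top\mathbf Q\mathbf W^\top\mathbf y_t|\le1$, the probability in (5) is at most $e^{-Br^2/8}$. The rest of the argument is unchanged. ∎

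## 6. Conclusion

The guarantee for streaming sparse PCA follows from the nearest-point property of row truncation and one concentration bound. Comparing the truncated matrix with $\mathbf U\mathbf\Lambda\mathbf U^\top\mathbf Q_\tau$ removes the auxiliary iterate, the rank condition and the QR perturbation analysis, and it improves the dependence on $k$. Like the original theorem, the result assumes a sufficiently accurate initial solution.
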